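# A Midpoint Proof of a Deviation Bound in Pricing Kernel Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main theorem of Belomestny, Ma and Härdle (2014), which bounds the squared distance between penalized fits to noisy and to noiseless call prices. We assume a fixed design, Gaussian errors and a positive kernel whose second integrals are bounded. Comparing both minimizers with their midpoint removes the stochastic analysis of the penalty and the assumption that the optimal criterion value is small. For $m$ prices, $n$ kernels and penalty parameter $\lambda$, the distance is at most $U/\sqrt m+3\lambda$ outside an event of probability $n\exp(-U^2/B^2)$, for every $U>0$. The original statement has $\sqrt{U/m}$ in place of $U/\sqrt m$. We prove that version too, whenever $\min(U^2/m,1)=\mathcal O(\sqrt{U/m}+\lambda)$, and show by an example that it fails outside this range if the constants are kept fixed.

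**Key words:** Pricing Kernel; Penalized Least Squares; Kullback-Leibler Divergence; Deviation Inequality

**JEL classification:** C14, G12

## 1 Introduction

A pricing kernel compares the risk-neutral density of an asset price with its historical density (Aït-Sahalia and Lo, 2000). Up to discounting, the first of these is the second derivative of the call price in the strike (Breeden and Litzenberger, 1978). Belomestny, Ma and Härdle (2014), henceforth BMH, estimate it by a weighted kernel mixture, fitted to call prices by penalized least squares. Their Theorem 3.1 controls the effect of the pricing errors on the fit. Its proof bounds the difference of two criteria uniformly, through five separate terms, and then distinguishes cases according to the size of the error. It also uses Lipschitz, moment, smoothness and bandwidth conditions that are absent from the statement.

Several earlier arguments are close to this problem. For a common convex penalty, the stability of the fit is the firm nonexpansiveness of a proximal map (Moreau, 1965). Chatterjee (2013, Theorem 2) gives a short account of how such an inequality, together with maximization over the vertices of a polytope, yields the slow rate for the Lasso. Koltchinskii (2009) compares empirical and population minimizers over a simplex under a convex entropy penalty. These arguments rely on one convex penalty shared by both criteria. The penalty displayed by BMH is concave, however, and their proof works with two different penalties. The usual substitute is to compare one minimizer directly with the other. This leaves a term $\lambda\log n$ for the concave penalty, and it requires a comparison of the penalties when they differ.

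In this paper we compare each minimizer with the midpoint of the two. Passing to the midpoint loses at most half of any weight, and so costs at most $\log 2$ per criterion on average. Adding the two comparisons cancels the regression function, and a union bound finishes the proof at the level $U/\sqrt m$. One further step, averaging over blocks of strikes, gives the level $\sqrt{U/m}$ in the range where it is valid. We are not aware of an earlier proof along these lines, but the ingredients are known. Averaging an estimator with its target is familiar from likelihood theory for convex models (van de Geer, 1993). The bound $\log 2$ for the Jensen-Shannon divergence is in Lin (1991). The vertex argument is standard and is also used by BMH. Splitting off a low-dimensional projection follows Koltchinskii (2009) and Dalalyan et al. (2017). All the facts we need are proved below, apart from elementary properties of the normal distribution.

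Section 2 fixes the model and the penalties. Section 3 states and proves the theorem. Section 4 contains two elementary lemmas and the example, and Section 5 concludes.

## 2 Problem formulation

Fix points $X_1,\dots,X_n$, $n\ge2$, at which the historical density $p$ is positive, and fix strikes $Z_1\le\dots\le Z_m$. The observed prices are

$$Y_i=f(Z_i)+\sigma\varepsilon_i,\qquad i=1,\dots,m,$$

with $\sigma>0$ and independent standard normal $\varepsilon_i$. The symbol $P_Y$ refers to the law of these errors. We identify a function with the vector of its values at the strikes, write $|\cdot|$ for the Euclidean norm, and put $\|\varphi\|_m^2=|\varphi|^2/m$.

Let $K$ be a positive probability density, such as the two-sided exponential or Gaussian kernel used by BMH. For $h>0$ put $K_h(x)=h^{-1}K(x/h)$ and $K_{jh}=K_h(\cdot-X_j)$. The class $\mathcal C_{n,X}$ consists of the densities

$$q_w=n^{-1}\sum_{j=1}^n w_jK_{jh},\qquad w_j\ge0,\quad n^{-1}\sum_{j=1}^n w_j=1 .$$

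The factor $n^{-1}$ in $q_w$ is missing from the display of this class in BMH, but it is needed to obtain densities. The operator $A$ is second order integration: it is linear, and $Aq$ is a second antiderivative of $q$ on an interval containing the strikes. In particular, $Aq$ is convex.

For $\lambda>0$, the noiseless and the empirical criteria are

$$\mathcal Q_{n,m}(q_w)=\|f-Aq_w\|_m^2+\lambda J(w),\qquad \tilde{\mathcal Q}_{n,m}(q_w)=\|Y-Aq_w\|_m^2+\lambda\tilde J(w).$$

BMH use different penalties in different places. We allow either of the following specifications:

$$J(w)=\tilde J(w)=\frac{\gamma}{n}\sum_{j=1}^n w_j\log w_j,\qquad \gamma\ge-1; \tag{P1}$$

$$\tilde J(w)=-\frac1n\sum_{j=1}^n\log w_j,\qquad J=\tilde J\quad\text{or}\quad J(w)=\frac1n\sum_{j=1}^n\log\frac{p(X_j)}{q_w(X_j)}. \tag{P2}$$

In (P1), $\gamma=-1$ is their formula (2.6), and $\gamma=1$ is the Kullback-Leibler penalty that motivates it. If their (2.6) is read with weights summing to one, it is the case $\gamma=-1/n$ up to an additive constant. Specification (P2) covers their proof and their numerical work.

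Both criteria are lower semicontinuous in $w$ and finite at equal weights, so minimizers exist. Let $q_{n,m}$ be any nonrandom minimizer of $\mathcal Q_{n,m}$, let $\tilde q_{n,m}$ be any measurable minimizer of $\tilde{\mathcal Q}_{n,m}$, and put $\Delta=\tilde q_{n,m}-q_{n,m}$.

The first assumption of BMH is that $f$ and the integrated kernel are bounded. As in their proof, the bound applies to the translates $K_{jh}$. We need only the following part of it: for some $0<L<\infty$,

$$|(AK_{jh})(Z_i)|\le L\qquad\text{for all } i,j. \tag{A1}$$

Their second assumption, (A2), is $\inf\mathcal Q_{n,m}<\lambda/4$. We do not use it. Their conclusion is

$$P_Y\Big\{\|A\Delta\|_m^2\ge C\sqrt{U/m}+\mathcal O(\lambda)\Big\}\le n\exp(-U^2/B^2). \tag{2.1}$$

The individual tail estimates in their proof are at the level $U/\sqrt m$, which becomes $\sqrt{U/m}$ when the estimates are combined. We treat both levels.

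## 3 Main results

**Theorem 3.1.** *Assume (A1) and either (P1) or (P2). Then, for all $\lambda>0$ and $U>0$,*

$$P_Y\Big\{\|A\Delta\|_m^2\ge \frac{U}{\sqrt m}+3\lambda\Big\}\le n\exp\Big(-\frac{U^2}{32\sigma^2L^2}\Big), \tag{3.1}$$

*and, with $C=16(\sigma^2+L^2)$,*

$$P_Y\Big\{\|A\Delta\|_m^2\ge C\sqrt{\frac Um}+\frac{8\sigma^2U^2}{m}+6\lambda\Big\}\le n\exp(-U^2/2). \tag{3.2}$$

PROOF. Let $w$ and $\tilde w$ be the weights of the two minimizers, and put $\bar w=(w+\tilde w)/2$. Write $g=Aq_{n,m}$ and $d=A\Delta$, so that $Aq_{\bar w}=g+d/2$.

**i Comparison with the midpoint**

Neither minimizer is improved by moving to $\bar w$. Therefore

$$|f-g|^2-|f-g-d/2|^2=(f-g)^\top d-\tfrac14|d|^2\le m\lambda\{J(\bar w)-J(w)\},$$

$$|Y-g-d|^2-|Y-g-d/2|^2=\tfrac34|d|^2-(Y-g)^\top d\le m\lambda\{\tilde J(\bar w)-\tilde J(\tilde w)\}.$$

By Lemma 4.1, the two braces sum to at most $2\log2<3/2$. Adding the two lines and using $Y-f=\sigma\varepsilon$ gives

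$$|d|^2\le2\sigma\,\varepsilon^\top d+3m\lambda. \tag{3.3}$$

**ii Proof of (3.1)**

The vector $d$ is a convex combination of the nonrandom vectors $v_j=AK_{jh}-g$, whose coordinates lie in $[-2L,2L]$. By (3.3), the event in (3.1) forces $2\sigma\varepsilon^\top v_j\ge U\sqrt m$ for some $j$. Each of these $n$ variables is centered normal with variance at most $16\sigma^2L^2m$. The union bound gives (3.1).

**iii Proof of (3.2)**

We may assume $U\ge1$, since otherwise the right side of (3.2) exceeds one. Put $\ell=\lceil\sqrt m\,\rceil\le2\sqrt m$, and let $\Pi$ be the orthogonal projection that averages over consecutive blocks of $\ell$ coordinates. By Lemma 4.2, $\Pi$ has rank at most $\ell$, and $r_j=(I-\Pi)v_j$ satisfies $|r_j|^2\le16\ell L^2$. We have

$$2\sigma\varepsilon^\top d=2\sigma(\Pi\varepsilon)^\top d+2\sigma\varepsilon^\top(I-\Pi)d\le\tfrac12|d|^2+2\sigma^2|\Pi\varepsilon|^2+2\sigma\max_j\varepsilon^\top r_j ,$$

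so (3.3) implies

$$T\stackrel{\rm def}{=}\frac{|d|^2-6m\lambda}{16\sigma^2}\le\frac{|\Pi\varepsilon|^2}{4}+\max_j\frac{\varepsilon^\top r_j}{4\sigma}.$$

Since $\Pi r_j=0$, the variable $\varepsilon^\top r_j$ is independent of $\Pi\varepsilon$. A standard normal $N$ satisfies $\mathrm E\,e^{N^2/4}=\sqrt2$ and $\mathrm E\,e^{tN}=e^{t^2/2}$. Bounding the maximum of the exponentials by their sum, we get

$$\mathrm E\,e^T\le2^{\ell/2}\sum_{j=1}^n\exp\Big(\frac{|r_j|^2}{32\sigma^2}\Big)\le n\exp\Big(\frac\ell2+\frac{\ell L^2}{2\sigma^2}\Big)\le n\exp\Big(\frac{C\sqrt m}{16\sigma^2}\Big).$$

Because $U\ge1$, the event in (3.2) implies $T\ge C\sqrt m/(16\sigma^2)+U^2/2$. Markov's inequality completes the proof. $\square$

Inequality (3.2) gives (2.1) as soon as the term $U^2/m$ can be absorbed.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, suppose that for some $\kappa>0$*

$$\min(U^2/m,\,1)\le\kappa\big(\sqrt{U/m}+\lambda\big). \tag{3.4}$$

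*Then, with $C_\kappa=6+(1+\kappa)C$,*

$$P_Y\Big\{\|A\Delta\|_m^2\ge C_\kappa\sqrt{U/m}+C_\kappa\lambda\Big\}\le n\exp(-U^2/2).$$

PROOF. If $U^2\le m$, insert (3.4) into (3.2). If $U^2>m$, the event is empty, because $\|A\Delta\|_m^2\le4L^2\le4L^2\kappa(\sqrt{U/m}+\lambda)$. $\square$

Condition (3.4) holds with $\kappa=1$ if $U\le m^{1/3}$ or $U\le\sqrt{m\lambda}$. For fixed $\lambda$ it holds for all $U$ and $m$, with $\kappa=1/\lambda$. Proposition 4.1 shows that (2.1) cannot be extended beyond (3.4) with constants independent of $m$, $\lambda$ and $U$.

## 4 Auxiliary results

**Lemma 4.1.** *Assume (P1) or (P2). If $J(w)$ and $\tilde J(\tilde w)$ are finite and $\bar w=(w+\tilde w)/2$, then*

$$J(\bar w)-J(w)+\tilde J(\bar w)-\tilde J(\tilde w)\le2\log2 .$$

PROOF. We have $\bar w_j\ge w_j/2$, $\bar w_j\ge\tilde w_j/2$ and $q_{\bar w}\ge q_w/2$. Under (P2), each of the two differences is therefore at most $\log2$. Under (P1) with $\gamma\ge0$, their sum is nonpositive by convexity. If $-1\le\gamma<0$, average the inequality

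$$-2\bar w_j\log\bar w_j=-(w_j+\tilde w_j)\log\bar w_j\le-w_j\log(w_j/2)-\tilde w_j\log(\tilde w_j/2)$$

over $j$ and multiply by $|\gamma|$. $\square$

**Lemma 4.2.** *Assume (A1). Split $\{1,\dots,m\}$ into consecutive blocks of length $\ell=\lceil\sqrt m\,\rceil$, the last possibly shorter, and let $\Pi$ replace each coordinate by its block mean. Then $\operatorname{rank}\Pi\le\ell$, and*

$$|(I-\Pi)A(q-q')|^2\le16\ell L^2\qquad\text{for all } q,q'\in\mathcal C_{n,X}.$$

PROOF. There are $\lceil m/\ell\rceil\le\ell$ blocks. By convexity, the sequence $(Aq)(Z_i)$ is first nonincreasing and then nondecreasing. It stays in $[-L,L]$, so its total variation is at most $4L$. Hence the oscillations $o_1,o_2,\dots$ of $A(q-q')$ on the blocks sum to at most $8L$. On each block the mean is at least as good a least squares approximation as the midrange, so

$$|(I-\Pi)A(q-q')|^2\le\frac\ell4\sum_k o_k^2\le\frac\ell4(8L)^2. \qquad\square$$

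### 4.1 An example with two kernels

This subsection is not needed for the results of Section 3. Fix $K$, $h$, $\sigma$ and any of the penalties in (P1) or (P2). Take $n=2$, $X_1=1$, $X_2=2$, arbitrary strikes in $[0,1]$, and a density $p$ with $0<p(X_j)\le K_h(0)/2$. Let

$$(Aq)(z)=\int_z^2\int_u^\infty q(t)\,dt\,du\quad(0\le z\le2),\qquad f=Aq_{(1,1)}.$$

Then $f$ is bounded and (A1) holds with $L=2$. Assumption (A2) holds for every $\lambda>0$, since $\mathcal Q_{n,m}(q_{(1,1)})\le0$.

**Proposition 4.1.** *In this example, for all $C',B>0$ there is a $\kappa>0$ such that every triple $(m,\lambda,U)$ violating (3.4) satisfies*

$$P_Y\Big\{\|A\Delta\|_m^2\ge C'\big(\sqrt{U/m}+\lambda\big)\Big\}>2\exp(-U^2/B^2).$$

PROOF. Write the weights as $(1-s,1+s)$ with $|s|\le1$. The fit is then $f+sv$, where

$$v(z)=\frac12\int_z^2\int_{u-2}^{u-1}K_h(t)\,dt\,du .$$

Thus $\delta=\|v\|_m\ge v(1)>0$. Up to terms free of $s$, the two squared losses are $(s\delta)^2$ and $(\xi-s\delta)^2$, where $\xi=\sigma\varepsilon^\top v/(m\delta)$ has law $\mathrm N(0,\sigma^2/m)$.

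The penalties are bounded below for $|s|\le1$ and bounded above for $|s|\le1/2$. Hence there is a constant $b$, independent of $m$, $\lambda$ and $U$, such that moving to any point of $[-1/2,1/2]$ raises either penalty by at most $b$.

Let $s$ and $\tilde s$ correspond to the two minimizers. Comparing $s$ with $0$ gives $|s|\delta\le\sqrt{b\lambda}$. If $0<x\le\delta/2$ and $\xi\ge x$, comparing $\tilde s$ with $x/\delta$ gives $(\xi-\tilde s\delta)^2\le(\xi-x)^2+b\lambda$, and hence $\tilde s\delta\ge x-\sqrt{b\lambda}$. Consequently

$$\xi\ge x\quad\Longrightarrow\quad\|A\Delta\|_m\ge x-2\sqrt{b\lambda}. \tag{4.1}$$

Put $\rho=\sqrt{U/m}+\lambda$, $c=\sqrt{C'}+2\sqrt b$ and $x=c\sqrt\rho$. Failure of (3.4) gives

$$x<\frac{c}{\sqrt\kappa},\qquad y\stackrel{\rm def}{=}\frac{x\sqrt m}{\sigma}<\frac{cU}{\sigma\sqrt\kappa},\qquad U^{3/2}>\kappa .$$

For sufficiently large $\kappa$ we therefore have $x\le v(1)/2$, $y^2\le U^2/(2B^2)$ and $U^2>2B^2\log14$. By (4.1), the probability in the proposition is at least

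$$P(N\ge y)\ge\frac{e^{-(y+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-y^2}}7\ge\frac17\exp\Big(-\frac{U^2}{2B^2}\Big)>2\exp(-U^2/B^2). \qquad\square$$

For instance, (2.1) fails for large $m$ when $\lambda=m^{-1/2}$ and $U=m^{2/5}$. These values satisfy the restriction $U\ll\sqrt m$ that appears in the proof of BMH.

## 5 Conclusions

Under (A1), and for each penalty in (P1) and (P2), the deviation bound at the level $U/\sqrt m$ follows from a midpoint comparison and a union bound. It holds for all $U$, with explicit constants, and without (A2) or any regularity of the weights or of the historical density. Block averaging gives the printed level $\sqrt{U/m}$ under (3.4). The example shows that this restriction is necessary for uniform constants, even under both assumptions of the original theorem.
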